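# Admissible Estimation of Infinitely Many Poisson Parameters: A Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when infinitely many Poisson means have an admissible estimator, under normalised squared error loss with summable weights. When each mean ranges over a compact set $K$, the answer is governed by the Shannon capacity $C(K)$ of the Poisson channel with inputs in $K$. For weights $\rho^i$, an admissible estimator exists if and only if $\rho\le e^{-C(K)}$. For general weights the threshold is located to second order, up to logarithmic factors. Each coordinatewise Bayes estimator has a threshold of its own, and at the critical rate only the one from the capacity-achieving prior is admissible. Over all bounded sequences of means, a necessary and sufficient condition on the weights is found. Finally, the infinite-dimensional estimator of Stoltenberg and Hjort is shown to be inadmissible for all weights.

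## 1 Introduction

Suppose we observe independent Poisson counts $Y=(Y_1,Y_2,\ldots)$ with positive means $\theta=(\theta_1,\theta_2,\ldots)$, and incur the loss

$$L(\theta,\delta)=\sum_{i=1}^\infty w_i(\delta_i-\theta_i)^2/\theta_i, \tag{1.1}$$

where the weights are positive with finite sum $w_0$. With $p\ge2$ coordinates and equal weights, Clevenson and Zidek (1975) improved uniformly on $Y$. Johnstone (1984, 1986), following Brown (1971), tied admissibility in such problems to recurrence of birth and death chains. Stoltenberg and Hjort (2019, Section 7) introduced the infinite version (1.1), on the parameter set $\Omega=\{\theta:\sum w_i\theta_i<\infty\}$. For $w_0>1$ they proposed

$$\widehat\theta_i=\frac{V}{w_0-1+V}\,Y_i,\qquad V=\sum_{i=1}^\infty w_iY_i, \tag{1.2}$$

as an improvement on $Y$. They proved admissibility of their main finite-dimensional estimator, but did not take up the matter for (1.2). This invites a prior question: *for which weights, and which ranges of the means, is there an admissible estimator at all?* The distributions here form an undominated family, so the usual existence arguments do not apply.

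The closest earlier work concerns normal means. Berger and Wolpert (1983) exhibited a Stein effect for Gaussian processes, and Mandelbaum (1984) characterised the admissible linear estimators on a Hilbert space. Mandelbaum and Shepp (1987) found that with infinitely many coordinates admissibility depends on the weights. For square-summable means they gave estimators which are admissible under fast geometric weights and inadmissible under polynomial ones. These results concern specified estimators. We determine the rate of decay at which the class of all admissible estimators becomes empty.

Label the coordinates so that $w_1\ge w_2\ge\cdots$, and put $r_k=\sum_{i>k}w_i$. Let each $\theta_i$ range over a compact set $K$, and let $C(K)$ be the largest mutual information between a random mean in $K$ and its count. We show that no estimator is admissible if

$$\log(1/r_k)\le kC(K)-\sqrt k\,(\log k)^2\quad\text{for all large }k.$$

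If instead $\log(1/r_k)\ge kC(K)-O(\sqrt k)$ along a subsequence, the Bayes estimator for the capacity-achieving prior is admissible. This prior is the one-observation version of the reference prior of Bernardo (1979).

The idea is that an estimator may be improved at one sample point if the cost is passed on to other sample points. Passing it through $k$ coordinates dilutes it by about $e^{-kC(K)}$, while the remaining coordinates can carry a cost of order $r_k$. The construction is modelled on the flow criterion for transience (Lyons, 1983), but it does not require the estimator to be Bayes or its chain to be reversible. Drawing the parameter from the capacity-achieving prior is a device from universal coding; see Merhav and Feder (1995).

Section 2 proves admissibility under fast decay. Section 3 develops the method for moving risk, and Section 4 uses it to find the threshold. Unbounded parameter sets, including $\Omega$, are treated in Section 5. Section 6 records what remains open, and one construction is placed in the Appendix.

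## 2 Bayes estimators and the capacity

**2.1 Slow and fast weights.** An estimator is a Borel map from $\mathbb N_0^{\mathbb N}$ to $[0,\infty)^{\mathbb N}$, with risk $R(\delta,\theta)=\mathrm E_\theta L(\theta,\delta(Y))$. Nothing is gained from negative values or randomisation, by truncation and Jensen's inequality. Write $p_t(j)=e^{-t}t^j/j!$. A prior $\pi$ for a single mean has marginal $Q_\pi=\int p_t\,\pi(\mathrm dt)$ and Bayes rule $d_\pi(j)=1/\mathrm E(1/t\mid j)$, so that

$$d_\pi(j)=jQ_\pi(j)/Q_\pi(j-1)\quad\text{for }j\ge1. \tag{2.1}$$

Let $\delta^\pi$ be the estimator with components $d_\pi(Y_i)$.

Throughout, $K\subset(0,\infty)$ is compact with at least two points, $a=\min K$ and $b=\max K$. For $\pi$ on $K$ we have $a\le d_\pi\le b$ and

$$|\log\{p_t(j)/Q_\pi(j)\}|\le b-a+j\log(b/a)\quad\text{for }t\in K. \tag{2.2}$$

With KL the Kullback–Leibler divergence, define

$$I(\pi)=\int \mathrm{KL}(p_t,Q_\pi)\,\pi(\mathrm dt),\qquad D(\pi)=\max_{t\in K}\mathrm{KL}(p_t,Q_\pi),\qquad C(K)=\sup_\pi I(\pi).$$

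The redundancy–capacity theorem (Kemperman, 1974; Haussler, 1997) provides a prior $\pi^*$ on $K$ with $I(\pi^*)=D(\pi^*)=C(K)$. Averaging $\mathrm{KL}(p_t,Q_\pi)$ over $\pi^*$ gives $D(\pi)\ge C(K)+\mathrm{KL}(Q_{\pi^*},Q_\pi)$. Poisson mixtures are identifiable, so

$$D(\pi)>C(K)>0\quad\text{for }\pi\ne\pi^*. \tag{2.3}$$

For $x>0$, we call the weights

- *slow for $x$* if $\log(1/r_k)\le kx-\sqrt k(\log k)^2$ for all large $k$;
- *fast for $x$* if, for some $u\ge0$, $\log(1/r_k)\ge kx-u\sqrt k$ for infinitely many $k$.

The weights $\rho^i$ are slow for $x$ when $\rho>e^{-x}$, and fast otherwise.

**2.2 Admissibility under fast decay.** We use the method of Blyth (1951) on the first $k$ coordinates. Put $S_k=\sum_{i\le k}\log\{p_{\theta_i}(Y_i)/Q_\pi(Y_i)\}$.

**Lemma 1.** *Let $\pi$ be concentrated on $T\subset(0,\infty)$, and let the one-coordinate risk of $d_\pi$ be at most $B$ on $T$. Let $\Theta\subset T^{\mathbb N}$ be closed under changing finitely many coordinates within $T$. Suppose $R(\delta,\cdot)\le R(\delta^\pi,\cdot)$ on $\Theta$. For $\theta\in\Theta$, $s>0$ and $k\ge i$, the event $\mathcal E=\{(\delta_i-\delta_i^\pi)^2>s\delta_i^\pi\}$ satisfies*

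$$\mathrm E_\theta\,1_{\mathcal E}\,e^{-S_k}\le Br_k/(sw_i).$$

*Proof.* Draw the first $k$ means independently from $\pi$, and keep the others as in $\theta$. The data then have density $e^{-S_k}$ with respect to $P_\theta$. For $h\le k$, the posterior expected loss of $\delta_h$ exceeds that of $\delta_h^\pi$ by $(\delta_h-\delta_h^\pi)^2/\delta_h^\pi$, where $0/0=0$ and a positive number divided by zero is infinite. The later coordinates contribute at most $Br_k$ to the risk of $\delta^\pi$, and a nonnegative amount to that of $\delta$. Hence

$$\sum_{h\le k}w_h\,\mathrm E_\theta\,e^{-S_k}(\delta_h-\delta_h^\pi)^2/\delta_h^\pi\le Br_k,$$

and Markov's inequality gives the claim. ∎

If every such $\mathcal E$ is null, then $\delta=\delta^\pi$ almost surely under each $\theta$. So to prove $\delta^\pi$ admissible it is enough to show $P_\theta(\mathcal E)=0$.

**Theorem 1.** *Let $\pi$ be a prior on $K$. If the weights are fast for $D(\pi)$, then $\delta^\pi$ is admissible on $K^{\mathbb N}$.*

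*Proof.* Write $D=D(\pi)$ and $\mathcal B_k=\{S_k\le kD-(u+1)\sqrt k\}$. Along the subsequence on which the weights are fast, Lemma 1 gives

$$P_\theta(\mathcal E\cap\mathcal B_k)\le \{B/(sw_i)\}\,e^{-\sqrt k}\to0. \tag{2.4}$$

Let $\mu(t)$ and $v(t)$ be the mean and variance of $\log(p_t/Q_\pi)$ under $p_t$. By (2.2) they are continuous on $K$, and third moments are bounded. If $v(t)=0$, then $p_t=Q_\pi$ and $\mu(t)=0<D$. Hence $D-\mu+v\ge2c_0$ on $K$ for some $c_0>0$. Along a further subsequence, therefore, either $\sum_{h\le k}\{D-\mu(\theta_h)\}\ge c_0k$ throughout, or $\sum_{h\le k}v(\theta_h)\ge c_0k$ throughout.

In the first case $P_\theta(\mathcal B_k)\to1$ by Chebyshev's inequality. In the second, Lyapunov's central limit theorem and $\mathrm E_\theta S_k\le kD$ give

$$\liminf P_\theta(\mathcal B_k)\ge c_1=\Phi\{-(u+1)/\sqrt{c_0}\}>0.$$

Both conclusions persist after conditioning on finitely many counts. Approximating $\mathcal E$ by events depending on finitely many counts, we get $\liminf P_\theta(\mathcal E\cap\mathcal B_k)\ge c_1P_\theta(\mathcal E)$. By (2.4), $P_\theta(\mathcal E)=0$. ∎

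## 3 Moving risk between sample points

**3.1 One coordinate.** Let $d:\mathbb N_0\to[0,\infty)$ estimate a single mean $t$, and let $g$ be finitely supported with $g(0)=0$. Since $p_t(h)/t=p_t(h-1)/h$, replacing $d$ by $d+g$ changes the risk by

$$\Delta(d,g,t)=\sum_{h\ge1}\Bigl[p_t(h-1)\frac{g(h)\{2d(h)+g(h)\}}h-2p_t(h)g(h)\Bigr]. \tag{3.1}$$

Fix an integer $M\ge1$ and constants $0<\eta<1$, $0<\varepsilon\le1$ and $H\ge1$. Put

$$\sigma=\frac{\eta e^{-\varepsilon}(1-e^{-\varepsilon/M})}H,\qquad m(j)=\prod_{h=1}^j\frac{\max\{d(h),\eta\}}h.$$

For $j,l\le M$, call the move from $j$ to $l$ *permitted* if

- (a) $m(j)/m(h)\le H$ for all $h$ between $j$ and $l$, ends included;
- (b) $d(h)\ge\eta$ whenever $j<h\le l$.

Its *rate* is $\Lambda(j,l)=e^\varepsilon m(j)/m(l)$. For $j>M$ the only permitted move is to stay, with $\Lambda(j,j)=1$.

**Lemma 2.** *For each permitted move there is a perturbation $g^{jl}$, Borel in $d$, with $|g^{jl}|\le1$, $d+g^{jl}\ge0$ and*

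$$\Delta(d,g^{jl},t)\le\sigma\{\Lambda(j,l)p_t(l)-p_t(j)\}\quad\text{for all }t>0.$$

*Proof.* Take $g^{jj}=0$. For $j\ne l$ and $h$ between them, let $x_h=\sigma e^{\varepsilon|h-j|/M}m(j)/m(h)$. By (a),

$$x_h\le\eta(1-e^{-\varepsilon/M})\le\eta(e^{\varepsilon/M}-1).$$

If $l<j$, set $g(h)=x_h/2$ for $l<h\le j$, and zero elsewhere. Then $d(h)+x_h/4\le e^{\varepsilon/M}\max\{d(h),\eta\}$. So term $h$ of (3.1) is at most $x_{h-1}p_t(h-1)-x_hp_t(h)$.

If $l>j$, set $g(h)=-x_h/2$ for $j<h\le l$, and zero elsewhere. By (b), $d(h)-x_h/4\ge e^{-\varepsilon/M}d(h)$. So term $h$ is at most $x_hp_t(h)-x_{h-1}p_t(h-1)$.

In both cases the bounds add up to $x_lp_t(l)-x_jp_t(j)$, where $x_j=\sigma$ and $x_l\le\sigma\Lambda(j,l)$. ∎

**3.2 Infinitely many coordinates.** Write $x^{i,j}$ for the sequence $x$ with entry $i$ replaced by $j$. The function $j\mapsto\delta_i(x^{i,j})$ is the *section* of $\delta_i$ through $x$.

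A *scheme* for $\delta$ specifies, for each step $n\ge1$, constants as above, among them $M_n$ and $\sigma_n$. It also specifies a Markov kernel on $\mathbb N_0$, depending in a Borel way on $d$, which makes only permitted moves when $d$ is a section of $\delta$.

A scheme defines a random path from any starting point $X^0=y$. At step $n$, choose a coordinate $\iota_n$ among those not yet used, with probability proportional to its weight. Apply the kernel for the section of $\delta_{\iota_n}$ through $X^{n-1}$ to move the entry $y_{\iota_n}$ to a new value $Z_n$. This gives $X^n$. The order $(\iota_n)$ is independent of $y$, and

$$\Pr(\iota_n=i\mid\text{past})\le w_i/r_{n-1}. \tag{3.2}$$

Let $q_n$ and $\Lambda_n$ be the kernel probability and the rate of the move made at step $n$, and put $W_n=\prod_{h\le n}q_h\Lambda_h$.

**Lemma 3.** *Let $a_0,a_1,\ldots$ be positive numbers with*

$$\Gamma=\sum_{n\ge1}\frac{(M_n+1)a_{n-1}}{\sigma_nr_{n-1}}<\infty.$$

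*Suppose that for some $\theta^*$ and some constant $A$ the event*

$$G=\Bigl\{W_n\le Aa_n\prod_{h\le n}p_{\theta^*_{\iota_h}}(y_{\iota_h})\ \text{ for all }n\ge0\Bigr\}$$

*has positive probability when $y$ is drawn from $P_{\theta^*}$. Then there is an estimator $\delta'$ with $R(\delta',\theta)\le R(\delta,\theta)$ for all $\theta\in(0,\infty)^{\mathbb N}$. The inequality is strict at $\theta^*$ if $R(\delta,\theta^*)<\infty$.*

*Proof.* A history $s$ of length $n$ consists of a starting point $y$ and the outcomes of $n$ steps. Give it the mass

$$f(s)=\Pr\nolimits_y(G\text{ holds and the path begins with }s)\prod_{h\le n}\Lambda_h.$$

Let $U_n(x)$ be the total mass of histories of length $n$ ending at $x$. These histories are indexed by the coordinates $i_1,\ldots,i_n$ used and their original values $y_{i_1},\ldots,y_{i_n}$. Thus $U_n$ is a countable sum of Borel functions. If $f(s)>0$, the inequality in $G$ holds for $s$, so

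$$f(s)\le\Pr(\iota_1=i_1,\ldots,\iota_n=i_n)\,Aa_n\prod_{h\le n}p_{\theta^*_{i_h}}(y_{i_h}).$$

Summing over the original values and then over the coordinates gives $U_n\le Aa_n$.

Define $F_n(x;i,l)$ in the same way as $U_{n-1}(x)$, but include the event $\{\iota_n=i,Z_n=l\}$ in the probability. The same summation, with (3.2), gives

$$\sum_lF_n(x;i,l)\le Aa_{n-1}w_i/r_{n-1}. \tag{3.3}$$

Splitting histories at step $n$ gives

$$U_{n-1}(x)=\sum_{i,l}F_n(x;i,l),\qquad U_n(x)=\sum_{i,j}F_n(x^{i,j};i,x_i)\,\Lambda^{(n)}(j,x_i). \tag{3.4}$$

Here $\Lambda^{(n)}$ is the rate function of step $n$ for the section of $\delta_i$ through $x$. Let $g_n^{jl}$ be the corresponding perturbations from Lemma 2. With $c=1/(A\Gamma)$, define

$$\delta'_i(x)=\delta_i(x)+\frac c{w_i}\sum_{n\ge1}\frac1{\sigma_n}\sum_{j,l\le M_n}F_n(x^{i,j};i,l)\,g_n^{jl}(x_i),$$

where only permitted moves have nonzero coefficients.

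The coefficients of the $g_n^{jl}$ do not depend on $x_i$, and by (3.3) their sum is at most one. On each section, $\delta_i'$ is therefore a convex combination of $\delta_i$ and its perturbations. Condition on the counts other than $Y_i$. By convexity and Lemma 2, the weighted risk in coordinate $i$ increases by at most

$$c\sum_n\sum_{j,l}F_n(Y^{i,j};i,l)\{\Lambda^{(n)}(j,l)p_{\theta_i}(l)-p_{\theta_i}(j)\}.$$

The terms with $j=l>M_n$ are zero and have been included. Take expectations, sum over $i$, and use (3.4). All sums converge absolutely, since $\Gamma<\infty$ implies $\sum a_n<\infty$. We obtain

$$R(\delta',\theta)\le R(\delta,\theta)+c\sum_{n\ge1}\mathrm E_\theta(U_n-U_{n-1})=R(\delta,\theta)-c\,\mathrm E_\theta U_0.$$

Finally, $U_0(y)=\Pr_y(G)\ge0$, and $\mathrm E_{\theta^*}U_0>0$ by assumption. ∎

## 4 The capacity threshold

We now need a path along which the product of the rates stays under control, whatever the estimator. Resampling each count from the capacity-achieving marginal does this. It preserves the distribution of the data, so gains and losses in the rates nearly cancel.

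**Theorem 2.** *Let the parameter set be $K^{\mathbb N}$.*

*(i) If the weights are slow for $C(K)$, every estimator is inadmissible. If they are fast for $C(K)$, then $\delta^{\pi^*}$ is admissible.*

*(ii) For any prior $\pi$ on $K$, the estimator $\delta^\pi$ is inadmissible if the weights are slow for $D(\pi)$, and admissible if they are fast for $D(\pi)$.*

*Proof.* The admissibility claims follow from Theorem 1. For the first claim of (i), projecting an estimator onto $[a,b]$ coordinatewise does not increase its risk, and makes the risk bounded. We may therefore assume $a\le\delta_i\le b$. Write $Q=Q_{\pi^*}$.

*The scheme.* At step $n$ take

$$M_n=\lceil\log(n+2)\rceil,\quad\varepsilon_n=n^{-2},\quad\eta=\min(a,\tfrac12),\quad H_n=M_n!\max(b,1/a)^{M_n}.$$

All moves within $J_n=\{0,\ldots,M_n\}$ are then permitted, and $\log(1/\sigma_n)=O(\log^2n)$. An entry in $J_n$ moves to $l\in J_n$ with probability $Q(l)/Q(J_n)$. Other entries stay.

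For the section $d$ used at a given step, put $\nu=m/Q$. By (2.1),

$$\nu(h)/\nu(h-1)=d(h)/d_{\pi^*}(h)\in[a/b,b/a].$$

So $\log\nu$ has range at most $c_n=M_n\log(b/a)$ on $J_n$. Let $\xi_n=\log\{\nu(y_{\iota_n})/\nu(Z_n)\}$. When $y_{\iota_n}\in J_n$ we have

$$q_n\Lambda_n=Q(y_{\iota_n})\,e^{\xi_n+\varepsilon_n}/Q(J_n).$$

Draw the $\theta_i^*$ independently from $\pi^*$, and then $y$ from $P_{\theta^*}$, so that $y$ has law $Q^{\mathbb N}$. For every $t\in K$, the $p_t$-probability outside $J_n$ is at most $b^{M_n+1}/(M_n+1)!$, which is summable in $n$. Hence $\prod Q(J_n)>0$, and almost surely $y_{\iota_n}\in J_n$ for all large $n$. It follows that, almost surely,

$$\log W_n=\sum_{h\le n}\log Q(y_{\iota_h})+\sum_{h\le n}\xi_h+O(1). \tag{4.1}$$

*The sum of the $\xi_h$.* Condition on the order of the coordinates, and fix $\lambda>0$. Define operators on $L^2(Q^{\mathbb N})$ by

$$(T_h\varphi)(x)=\mathrm E\{e^{\lambda\xi_h}\varphi(X^h)\mid X^{h-1}=x\}.$$

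With all coordinates but $\iota_h$ held fixed, $T_h$ is the identity outside $J_h$ and has rank one on $J_h$. The rank-one part has norm $\|\nu^\lambda\|_2\|\nu^{-\lambda}\|_2$, computed under $Q(\cdot\mid J_h)$.

Hoeffding's (1963) lemma states that $\mathrm Ee^{s(X-\mathrm EX)}\le e^{s^2c^2/8}$ when $X$ has range at most $c$. Applied with $s=\pm2\lambda$, it gives $\|T_h\|\le e^{\lambda^2c_h^2/2}$. Therefore

$$\mathrm E\exp\Bigl(\lambda\sum_{h\le n}\xi_h\Bigr)=\int T_1\cdots T_n1\,\mathrm dQ^{\mathbb N}\le e^{\lambda^2v_n/2},\qquad v_n=\sum_{h\le n}c_h^2=O(n\log^2n).$$

So $\Pr\{\sum_{h\le n}\xi_h>2(v_n\log n)^{1/2}\}\le n^{-2}$. By the Borel–Cantelli lemma, almost surely,

$$\sum_{h\le n}\xi_h\le O\{\sqrt n(\log n)^{3/2}\}. \tag{4.2}$$

*The choice of $\theta^*$.* The pairs $(\theta^*_{\iota_h},y_{\iota_h})$ are independent and identically distributed. By (2.2) and the law of the iterated logarithm, almost surely,

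$$\sum_{h\le n}\log\frac{p_{\theta^*_{\iota_h}}(y_{\iota_h})}{Q(y_{\iota_h})}=nC(K)+O\{(n\log\log n)^{1/2}\}. \tag{4.3}$$

Put $a_0=1$ and $a_n=\exp\{-nC(K)+\tfrac12\sqrt n(\log n)^2\}$. By (4.1)–(4.3), the inequalities defining $G$ hold almost surely with some finite random $A$. By Fubini's theorem they hold with positive probability for some fixed $\theta^*\in K^{\mathbb N}$ and some constant $A$.

For slow weights, $a_n/r_n\le\exp\{-\tfrac12\sqrt n(\log n)^2\}$ for large $n$. Hence $\Gamma<\infty$, and Lemma 3 shows that $\delta$ is inadmissible.

For the first claim of (ii), use the same scheme with $Q=Q_\pi$. Every section of $\delta^\pi$ is $d_\pi$, so $\nu$ is constant and every $\xi_h$ is zero. Take all $\theta_i^*$ equal to a point attaining $D(\pi)$. Then (4.1) still holds, (4.3) holds with $D(\pi)$ in place of $C(K)$, and Lemma 3 applies as before. ∎

For geometric weights this leaves no gap. Together with (2.3) it gives the following.

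**Corollary.** *Let $w_i=\rho^i$. An admissible estimator exists on $K^{\mathbb N}$ if and only if $\rho\le e^{-C(K)}$. The estimator $\delta^\pi$ is admissible if and only if $\rho\le e^{-D(\pi)}$. At $\rho=e^{-C(K)}$ it is admissible only for $\pi=\pi^*$.*

**Example 4.1.** Take $w_i=2^{-i}$. If each mean has two possible values, then $C(K)\le\log2$, and an admissible estimator exists however the two values are placed.

Now take $K=\{1,100,10000\}$. Classify a count by the cut points 20 and 1000. By Chebyshev's inequality, the mean is misidentified with probability below $0.02$. Fano's inequality gives $C(K)>\log3-0.12>\log2$. So no estimator is admissible, not even the constant estimator $(1,1,\ldots)$, which has zero risk at one parameter point.

## 5 Unbounded parameter sets

**5.1 Bounded sequences and the set $\Omega$.** Let $\Theta_b$ be the set of all bounded positive sequences, and put

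$$\alpha(w)=\limsup_k k^{-1}\log(1/r_k).$$

The capacity $C(K)$ can be made arbitrarily large, since $N$ widely separated means give information close to $\log N$. Theorem 2 does not apply directly, however, because estimates can no longer be projected onto a compact interval. We first reduce to monotone sections, in the spirit of Karlin and Rubin (1956), and then use the following lemma, proved in the Appendix.

**Lemma 4.** *Let $Q=Q_{\pi^*}$ and $0<\varepsilon\le1$. There are constants $M,\eta,H$, a number $\lambda>0$, and a function $\gamma\ge0$ with $\sum Q(j)\gamma(j)\le2+4\varepsilon$, with the following property. Each nondecreasing $d\ge0$ has a kernel $q$ of permitted moves, Borel in $d$, such that*

$$\sum_jQ(j)q(j,l)\Bigl\{\frac{q(j,l)\Lambda(j,l)}{Q(j)e^{\gamma(j)}}\Bigr\}^\lambda\le Q(l)\quad\text{for all }l. \tag{5.1}$$

**Theorem 3.** *(i) If $\Theta\supset K^{\mathbb N}$ and $C(K)>\alpha(w)+2$, no estimator with finite risk function is admissible on $\Theta$. This covers $\Theta_b$ and $\Omega$ whenever $\alpha(w)<\infty$.*

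*(ii) The estimator with components $Y_i^2/(Y_i+2)$ has bounded risk. It is admissible on $\Theta_b$ if $\alpha(w)=\infty$, and on $\Omega$ if $w_i=\exp(-4^i)$.*

*In particular, $\Theta_b$ has an admissible estimator with finite risk function if and only if $\alpha(w)=\infty$.*

*Proof.* (i) Suppose $\delta$ is admissible with finite risk. Consider a section with $s=d(j)>d(j+1)=s'$. Let $v\in(s',s)$ be the unique solution of $(j+1)(s-v)=v(v-s')$. Replacing both values by $v$ changes the one-coordinate risk by

$$-\frac{p_t(j)(v-s')}{t(j+1)}\{2(v-t)^2+v(s-v)+t(v-s')\}<0.$$

For fixed $i$ and $j$, this replacement can be made on all such sections at once. By admissibility they form a null set under every $\theta\in\Theta$. Setting $\delta_i=1$ on its nonmonotone sections thus leaves the risk unchanged, and we may assume that all sections are nondecreasing.

Choose $\varepsilon$ and $\beta$ with $\alpha(w)<\beta<C(K)-2-4\varepsilon$. Use the kernel of Lemma 4 at every step, and draw $\theta^*$ and $y$ as in the proof of Theorem 2(i). Put

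$$\Pi_n=W_n\Big/\prod_{h\le n}Q(y_{\iota_h})e^{\gamma(y_{\iota_h})}.$$

Conditionally on the order of the coordinates, (5.1) and induction on $n$ give

$$\mathrm E\,\Pi_n^\lambda\varphi(X^n)\le\int\varphi\,\mathrm dQ^{\mathbb N}\quad\text{for all Borel }\varphi\ge0.$$

Hence $\mathrm E\,\Pi_n^\lambda\le1$, and almost surely $\Pi_n\le n^{2/\lambda}$ for all large $n$. By (4.3) and the strong law for $\gamma(y_{\iota_h})$, the inequalities defining $G$ hold with $a_n=e^{-\beta n}$ and a finite random $A$. Also $\Gamma<\infty$, because $\beta>\alpha(w)$. Fubini's theorem and Lemma 3 now contradict admissibility.

(ii) Let $\pi$ be the law of an exponential variable whose rate has density $(1+u)^{-2}$ on $(0,\infty)$. Then $Q_\pi(j)=1/\{(j+1)(j+2)\}$ and $d_\pi(j)=j^2/(j+2)$. Since $|d_\pi(j)-j|\le2\cdot1\{j\ge1\}$, the one-coordinate risk is at most $2+8(1-e^{-t})/t\le10$. Moreover,

$$\mathrm E_\theta e^{S_k}\le\prod_{h\le k}\mathrm E_\theta(Y_h+1)(Y_h+2)\le\prod_{h\le k}(\theta_h+2)^2.$$

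Lemma 1, with $T=(0,\infty)$, and the Cauchy–Schwarz inequality give

$$P_\theta(\mathcal E)^2\le\frac{10}{sw_i}\,r_k\prod_{h\le k}(\theta_h+2)^2.$$

If $\theta$ is bounded and $\alpha(w)=\infty$, the right side tends to zero along a subsequence. If $\theta\in\Omega$, then $\theta_h+2\le A/w_h$ for some $A$. For $w_h=\exp(-4^h)$ the product is then at most $A^{2k}\exp(\tfrac23\,4^{k+1})$, while $r_k\le2\exp(-4^{k+1})$. In both cases $P_\theta(\mathcal E)=0$. ∎

**5.2 The Stoltenberg–Hjort estimator.** Theorem 3 shows that when $\alpha(w)<\infty$, neither (1.2) nor any improvement of it is admissible. For (1.2) itself no condition on the decay is needed.

**Theorem 4.** *For all summable weights with $w_0>1$, the estimator (1.2) is inadmissible on $\Omega$.*

*Proof.* Its risk is at most $w_0+\sum w_i\theta_i<\infty$. Pick two coordinates with different weights, and call them 1 and 2. Condition on the other counts, and let $v$ be their contribution to $V$. Let $\phi_1,\phi_2,\phi_{12}$ be the values of $x/(w_0-1+x)$ at $v+w_1$, $v+w_2$ and $v+w_1+w_2$.

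Add $f_1/w_1$ and $f_3/w_1$ to $\widehat\theta_1$ at $(Y_1,Y_2)=(1,0)$ and $(1,1)$. Add $f_2/w_2$ and $f_4/w_2$ to $\widehat\theta_2$ at $(0,1)$ and $(1,1)$. By (3.1), the risk change is a linear combination of the probabilities of $(0,0),(1,0),(0,1),(1,1)$. Up to quadratic terms in $f$, which do not involve $\theta$, the coefficients are twice

$$f_1\phi_1+f_2\phi_2,\qquad f_4\phi_{12}-f_1,\qquad f_3\phi_{12}-f_2,\qquad-f_3-f_4.$$

This linear system has determinant $\pm\phi_{12}(\phi_1-\phi_2)\ne0$. Choose $f$ so that all four expressions equal $-1$, and multiply it by a sufficiently small positive Borel function of $v$. All four coefficients are then negative, so the risk decreases for every $\theta\in\Omega$. ∎

## 6 Concluding remarks

*A. The second-order term.* Theorem 2 places the transition at $\log(1/r_k)=kC(K)-k^{1/2+o(1)}$, but does not decide weights between the slow and fast regimes. The proof suggests a term of order $(k\log\log k)^{1/2}$, with a constant involving the variance of $\log(p_t/Q_{\pi^*})$. We have not proved this.

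*B. The set $\Omega$.* Here our results are not sharp. Theorem 3 excludes admissible estimators with finite risk under every exponential rate of decay, and exhibits one at a doubly exponential rate. The intermediate rates are open.

*C. Minimaxity.* Minimax estimators have finite risk, so none is admissible on $\Omega$ or $\Theta_b$ when $\alpha(w)<\infty$. We do not know whether faster decay allows an estimator which is both admissible and better than $Y$.

*D. Random walks.* The contest between $e^{-kC(K)}$ and $r_k$ resembles the recurrence problem of Darling and Erdős (1968) for random walks on infinite binary sequences. There the tail sums of the step probabilities compete with the volume $2^k$. In our problem the exponential of the information takes the place of volume.

## Appendix

Here we prove Lemma 4. The kernel is a tempered resampling, and (5.1) is a path-reversal inequality of the kind used by Crooks (1998).

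Since $Q(j)\ge e^{-b}a^j/j!$ and $Q$ has all moments, $Q$ has finite entropy. Choose $M\ge1$ with $\sum_{j>M}Q(j)\log\{1/Q(j)\}\le\varepsilon$. For $j>M$ put $q(j,j)=1$ and $\gamma(j)=\log\{1/Q(j)\}$. Then (5.1) holds with equality for $l>M$.

On $J=\{0,\ldots,M\}$ define

$$\gamma(j)=3\varepsilon-\log Q[0,j]-\log Q[j,M].$$

Each logarithmic term has $Q$-weighted sum at most $\int_0^1\log(1/x)\,\mathrm dx=1$. Thus $\sum Q(j)\gamma(j)\le2+4\varepsilon$.

*Constants.* Let $Q_*=\min_JQ$ and $B=\max_{j,l\in J}j!Q(j)/\{l!Q(l)\}$. Choose $\kappa\in(0,1)$ with $B^\kappa\le e^\varepsilon$, and put $\lambda=\kappa/(1-\kappa)$. Choose $\zeta\in(0,1)$ so small that $c=(1-\zeta^\kappa/Q_*)^{-1}$ is positive and $c^{1+\lambda}\le e^{\varepsilon\lambda}$. Set $\eta=\zeta/(2B)$ and $H=M!B/\zeta$. None of these depends on $d$.

*The kernel.* Put $\nu=m/Q$ and $u(j)=j!\,m(j)=\prod_{h\le j}\max\{d(h),\eta\}$. On $J$, the ratios $\nu(l)/\nu(j)$ and $u(l)/u(j)$ differ by a factor of at most $B$.

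Let $j_1$ be the number of $h\in\{1,\ldots,M\}$ with $d(h)<1$. As $d$ is nondecreasing, $u$ is nonincreasing on $J_-=\{0,\ldots,j_1\}$ and nondecreasing on $J_+=J\setminus J_-$. For $j\in J$, let $J'$ be the piece containing $j$, and let $N=\sum_{l\in J'}Q(l)\nu(l)^\kappa$. Take $q(j,l)$ proportional to $Q(l)\nu(l)^\kappa$ on the set $\{l\in J':\nu(l)\ge\zeta\nu(j)\}$.

*These moves are permitted.* They satisfy $u(j)/u(l)\le B/\zeta$. By monotonicity on $J'$, the same bound holds for $u(j)/u(h)$ with $h$ between $j$ and $l$. This gives (a). If $j<h\le l$ and $d(h)<\eta$, then $J'=J_-$ and $u(l)/u(j)\le\eta<\zeta/B$, a contradiction. This gives (b).

*The inequality.* The excluded points contribute at most $\zeta^\kappa\nu(j)^\kappa\le\zeta^\kappa N/Q_*$ to $N$. Hence

$$q(j,l)\le c\,Q(l)\nu(l)^\kappa/N. \tag{A.1}$$

We have $\nu(l)\ge\nu(j)/B$ for all $l\le j$ if $j\in J_-$, and for all $l\in[j,M]$ if $j\in J_+$. Therefore

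$$\frac{\nu(j)^\kappa}N\le\frac{e^\varepsilon}{Q[0,j]\,Q[j,M]}=e^{\gamma(j)-2\varepsilon}.$$

Since $\Lambda(j,l)=e^\varepsilon Q(j)\nu(j)/\{Q(l)\nu(l)\}$, it follows that

$$\frac{q(j,l)\Lambda(j,l)}{Q(j)e^{\gamma(j)}}\le c\,e^{-\varepsilon}\Bigl\{\frac{\nu(j)}{\nu(l)}\Bigr\}^{1-\kappa}.$$

Only $j$ in the same piece as $l$ contribute to (5.1). Using (A.1) and $\lambda(1-\kappa)=\kappa$, its left side is at most

$$c^{1+\lambda}e^{-\varepsilon\lambda}\,Q(l)\sum_{j\in J'}\frac{Q(j)\nu(j)^\kappa}N\le Q(l).\qquad∎$$

## References

Berger, J. O. and Wolpert, R. (1983). Estimating the mean function of a Gaussian process and the Stein effect. *J. Multivariate Anal.* 13, 401–424.

Bernardo, J. M. (1979). Reference posterior distributions for Bayesian inference. *J. R. Statist. Soc. B* 41, 113–147.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

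Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Clevenson, M. L. and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. *J. Amer. Statist. Assoc.* 70, 698–705.

Crooks, G. E. (1998). Nonequilibrium measurements of free energy differences for microscopically reversible Markovian systems. *J. Statist. Phys.* 90, 1481–1487.

Darling, D. A. and Erdős, P. (1968). On the recurrence of a certain chain. *Proc. Amer. Math. Soc.* 19, 336–338.

Haussler, D. (1997). A general minimax result for relative entropy. *IEEE Trans. Inform. Theory* 43, 1276–1280.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Johnstone, I. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. *Ann. Statist.* 12, 1173–1198.

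Johnstone, I. (1986). Admissible estimation, Dirichlet principles and recurrence of birth-death chains on $\mathbb Z_+^p$. *Probab. Theory Related Fields* 71, 231–269.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27, 272–299.

Kemperman, J. H. B. (1974). On the Shannon capacity of an arbitrary channel. *Indag. Math.* 36, 101–115.

Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* 11, 393–402.

Mandelbaum, A. (1984). All admissible linear estimators of the mean of a Gaussian distribution on a Hilbert space. *Ann. Statist.* 12, 1448–1466.

Mandelbaum, A. and Shepp, L. A. (1987). Admissibility as a touchstone. *Ann. Statist.* 15, 252–268.

Merhav, N. and Feder, M. (1995). A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inform. Theory* 41, 714–722.

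Stoltenberg, E. Aa. and Hjort, N. L. (2019). Multivariate estimation of Poisson parameters. arXiv:1904.09318.
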